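# The Robustness–Imbalance Frontier for Prototype Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the choice of loss can improve exact-recovery guarantees in prototype clustering. Suppose the clusters lie in Euclidean balls of radius $D$, the centers of the balls are at least $tD$ apart, and the cluster sizes differ by a factor of at most $\rho$. For $t\ge 6$, no admissible loss that grows at most like $r^p$ guarantees recovery at every scale once $\rho$ exceeds
$$
\max\{1,2^{1-p}\}\cdot\min\bigl\{(t/\sqrt2-1)^p-1,\ 2(t/2-1)^p\bigr\}.
$$
For $t\ge8$ the loss $r^p$ attains this bound, for any number of clusters in any dimension. The exception is a range within $5/4<p<2$, where our bounds differ by at most $2$. We also show that the exact threshold for continuous $k$-median is $t=\sqrt2(\rho+2)$, and that no Lipschitz loss does better. Finally, no admissible loss recovers all configurations of equal-size clusters below $t=3\sqrt2$, although single linkage succeeds above $t=4$. Both $k$-means and $k$-median attain this barrier.

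## 1. Introduction

### 1.1. The gap between two objectives and a trade-off

A prototype method charges each observation $g(r)$, where $r$ is the distance to its prototype, and minimizes the total charge. Slow growth of $g$ limits the effect of outliers. It also makes it cheap to abandon a small cluster in order to split a large one.

Li and Cao [10] quantify this tension for two balls of radius $D$ whose centers are $tD$ apart. Let $c_b$ be the proportion of observations in the smaller cluster. They prove exact recovery for $k$-means when $t>2+2/\sqrt{c_b}$, and for collinear $k$-median when $t>2+1/c_b$. They show that both orders are necessary and interpret the difference as a trade-off between robustness and imbalance.

Their framework admits every continuous nondecreasing loss with $g(0)=0$, and two examples leave most of this class unexplored. A loss with several regimes, or a nonconvex one, might be as robust as $k$-median and tolerate more imbalance. We therefore ask:

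*Among all admissible losses with a given rate of growth, how much imbalance can be tolerated at a given separation?*

### 1.2. Our contribution: A frontier for all admissible losses

Like the thresholds in [10], our guarantees involve the ratio $t$ and must hold for every radius $D$. We allow any number of clusters and any dimension. Imbalance is measured by the ratio $\rho$ of the largest cluster size to the smallest. There are four results.

*1. A lower bound for every loss.* No loss with growth exponent at most $p$ tolerates imbalance above the quantity $\Phi_p(t)$ displayed in the abstract (Theorem 3.4). A single data set, suitably rescaled, defeats all such losses.

*2. Optimality of power losses.* The loss $r^p$ attains $\Phi_p(t)$ for all $t\ge8$ if $p\le5/4$ or $p\ge2$, and for all $t\ge10/(2-p)$ otherwise (Theorem 4.1). The obstruction changes at $p=2$. For $p\ge2$ it consists of three clusters on a line. For $p<2$ and large $t$, it is a high-dimensional arrangement in which every small cluster is scattered among many prototypes.

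*3. A barrier that no loss can cross.* Even for equal sizes, and with no restriction on growth, recovery requires $t\ge3\sqrt2$ (Theorem 3.5).

*4. Exact thresholds for the standard objectives.* The threshold for $k$-median is $\sqrt2(\rho+2)$ for every $\rho\ge1$. For $k$-means it is $3\sqrt2$ when $1\le\rho<2$, and $2+\sqrt{2\rho}$ when $\rho\ge5$ (Theorem 4.2).

### 1.3. Related work

One line of work gives deterministic conditions under which separated balls form the optimal clustering. Apart from [10], the closest result is that of Nellore and Ward [12]. For the loss $r^p$ with prototypes restricted to the data, they obtain the sufficient condition $t>2(1+(1+\rho)^{1/p})$. For $p\ge1$, the first branch of our frontier has the same form with $\sqrt2$ in place of $2$. It concerns unrestricted prototypes and comes with a matching lower bound.

For $k$-means, the proximity condition of Li, Li, Ling, Strohmer and Wei [11] yields recovery when $t>2+\sqrt{2/c_b}$, which is $2+\sqrt{2k}$ for equal sizes. Kłopotek [9] obtains $t>5+\sqrt{k-1}$ for equal-size clusters in balls centered at their means. Iguchi, Mixon, Peterson and Villar [7] show that $t\ge1+\sqrt3$ is necessary for two equal clusters. Our constant $3\sqrt2$ is the exact value when $k$ is unrestricted.

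A second line studies convex relaxations when points are sampled from rotation-invariant distributions on balls [2, 6, 7, 12]. That assumption permits smaller separations, and it excludes our examples. A third studies the robustness of clustering to added points and its relation to balance and separation [1, 3]. We are not aware of an earlier result that optimizes the worst-case ball threshold over all losses of a given growth.

Several ingredients are borrowed. Splitting a heavy two-point cluster is the device used in [10]. The embedding of two consecutive layers of the Boolean cube appears in the hardness reductions of Cohen-Addad, Karthik and Lee [5]. Putting a price on each prototype is the Lagrangian method of facility location [8], which also underlies the certificates in [2, 6, 12]. Our packing argument uses Blichfeldt's inequality and adapts his method of overlapping densities [4].

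### 1.4. Organization

Section 2 defines the model, and Section 3 proves the lower bounds. Section 4 gives the matching recovery results. Section 5 explains the roles of outliers and scale, and Section 6 lists what remains open. Appendix A develops an optimality certificate, which Appendices B and C apply.

## 2. Framework and geometric setup

### 2.1. Notation

Observations $x_1,\dots,x_n$ lie in $\mathbb R^d$ and may coincide. Norms are Euclidean, $e_i$ is the $i$th coordinate vector, and $u_+=\max\{u,0\}$. The letter $p$ always denotes an exponent. Given a separation $t$, we write
$$
R=t/\sqrt2,\qquad c=t/2-1,\qquad \sigma_p=\min\{1,2^{p-1}\}.
$$

### 2.2. Admissible losses and their growth

**Definition 2.1.** As in [10], a loss $g:[0,\infty)\to[0,\infty)$ is *admissible* if it is continuous and nondecreasing and $g(0)=0$. Its *growth exponent* is
$$
\liminf_{r\to\infty}\frac{\log(1+g(r))}{\log r}.
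$$

The exponent is $2$ for $k$-means and $1$ for $k$-median and Huber losses. It is $0$ for logarithmic and bounded losses.

The profiled objective of a partition $\mathcal C$ into $k$ nonempty groups is
$$
\mathcal L_g(\mathcal C)=\sum_{j=1}^k\ \min_{z\in\mathbb R^d}\sum_{i\in C_j}g(\|x_i-z\|).
$$
We write $\mathcal L_p$ when $g(r)=r^p$. Projection onto a ball does not increase distances to points of the ball. Hence a group contained in a ball has an optimal prototype in that ball.

### 2.3. Benchmark geometry and exact recovery

For $t>2$, $\rho\ge1$ and $D>0$, let $\mathcal B(t,\rho,D)$ consist of all data sets with a benchmark partition $\mathcal C^*$ and anchors $\theta_1,\dots,\theta_k$ such that
$$
\|x_i-\theta_j\|\le D\ \ (i\in C_j^*),\qquad
\|\theta_j-\theta_l\|\ge tD\ \ (j\ne l),\qquad
\max_j|C_j^*|\le\rho\min_j|C_j^*|.
$$
Here $k\ge2$, $n$ and $d$ are arbitrary. As in [10], the anchors need not be optimal prototypes.

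**Definition 2.2.** A loss *recovers* a benchmark if $\mathcal C^*$ is the unique minimizer of $\mathcal L_g$, up to labels. It is *$(t,\rho)$-exact* if it recovers every member of $\mathcal B(t,\rho,D)$ for every $D>0$. Its *threshold* $T_g(\rho)$ is the infimum of such $t$, with $\inf\emptyset=\infty$.

Exactness is preserved when $t$ increases or $\rho$ decreases.

## 3. Main lower bounds

### 3.1. The frontier

Define
$$
J_p(t)=\frac{(R-1)^p-1}{\sigma_p},\qquad
M_p(t)=\frac{2c^p}{\sigma_p},\qquad
\Phi_p(t)=\min\{J_p(t),M_p(t)\}.
$$
We first build counterexamples for $r^p$ in which the competing solution uses only one nonzero distance. This property lets us transfer them to other losses.

**Definition 3.1.** An *$a$-witness for exponent $p$* is a member of $\mathcal B(t,\rho,1)$ together with a competing partition into $k$ groups and prototypes for those groups. In the competing solution, some number $h$ of observations lie at distance exactly $a$ from their prototypes, all others lie at distance $0$, and
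$$
ha^p<\mathcal L_p(\mathcal C^*).
$$

### 3.2. Two adversarial configurations

**Lemma 3.2 (Witnesses).** *Let $p>0$, $t\ge4$ and $\rho\ge1$.*

*(i) If $\rho>M_p(t)$, there is a $c$-witness for exponent $p$.*

*(ii) If $\rho>J_p(t)$, there is an $(R-1)$-witness for exponent $p$.*

*Proof.* Choose a rational $\rho'\in[1,\rho]$ satisfying the same strict inequality. Light clusters have $m$ points and heavy clusters have $\rho'm$ points, where $m$ is chosen to make all counts below integers.

A heavy cluster has half of its points at each end of a diameter of its ball, and is placed far from all other clusters. Since $u+v\ge2$ implies $(u^p+v^p)/2\ge\sigma_p$ for $u,v\ge0$, it costs at least $\rho'm\sigma_p$ with one prototype. With two prototypes it costs nothing.

(i) On the line, put light clusters at the points $\pm c$, with anchors $\pm t/2$, and add one heavy cluster. The competitor serves both light clusters from the origin and splits the heavy cluster. Its cost is $2mc^p<\rho'm\sigma_p$.

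(ii) Take integers $N\ge2$ and $Q\ge2N$. For $A\subset\{1,\dots,Q\}$ put $v_A=R\sum_{i\in A}e_i$. The light anchors are the $K=\binom QN$ points $v_A$ with $|A|=N$. They are at least $\sqrt2R=t$ apart. The cluster at $v_A$ has $m/N$ points at each location $v_A-e_i$ with $i\in A$.

Let $v_A+z$ be a prototype in the ball of this cluster, so that $\|z\|\le1$. At most $\sqrt N$ coordinates of $z$ exceed $N^{-1/4}$ in absolute value, and $\|z+e_i\|\ge1-|z_i|$. The cluster therefore costs at least $m\beta_N$, where
$$
\beta_N=(1-N^{-1/2})(1-N^{-1/4})^p\longrightarrow1\qquad(N\to\infty).
$$

The competitor uses the points $v_B$ with $|B|=N-1$. There are $K'=KN/(Q-N+1)<K$ of them. It assigns $v_A-e_i$ to $v_{A\setminus\{i\}}$, at distance exactly $R-1$.

Add $K-K'$ heavy clusters, all of which the competitor splits. Both solutions then have $2K-K'$ nonempty groups. The competitor is strictly better if
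$$
(R-1)^p<\beta_N+(1-K'/K)\rho'\sigma_p.
$$
Since $\rho'>J_p(t)$, this holds when first $N$ and then $Q$ is chosen large enough. ∎

### 3.3. General lower bound

The next lemma selects a scale at which a multiple of $r^p$ touches $g$ from below. At that scale the power loss gives the exact cost of the competitor and, up to a small error, a lower bound for the benchmark.

**Lemma 3.3 (Transfer).** *Let $X$ be an $a$-witness for exponent $p$, with $a\ge2$. There is $\varepsilon\in(0,1)$ with the following property. If an admissible $g$ recovers the dilate $DX$ for every $D\in[D_0,D_1]$, where $0<D_0\le D_1$, then*
$$
g(r)\ge g(\varepsilon D_0)\Bigl(\frac r{aD_0}\Bigr)^p
\qquad\text{for }\varepsilon D_0\le r\le aD_1. \tag{1}
$$

*Proof.* Let $L$ be the value of $\mathcal L_p(\mathcal C^*)$ on $X$. Choose $\varepsilon$ so that $ha^p\le L-n\varepsilon^p$. Let $\mu$ be the minimum of $g(r)/r^p$ on $[\varepsilon D_0,aD_1]$, attained at $r_*$.

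Suppose $r_*\ge aD_0$, and put $D=r_*/a\in[D_0,D_1]$. Since $2D\le aD_1$,
$$
g(r)\ge\mu\bigl(r^p-(\varepsilon D)^p\bigr)\qquad(0\le r\le2D).
$$
The optimal benchmark prototypes for $DX$ may be taken in their balls, so only distances up to $2D$ occur. Hence, on $DX$,
$$
\mathcal L_g(\mathcal C^*)\ge\mu D^p(L-n\varepsilon^p)\ge h\mu(aD)^p=h\,g(aD).
$$
The right side is the cost of the competitor. Its partition differs from $\mathcal C^*$, because it has a smaller value of $\mathcal L_p$. This contradicts recovery.

Thus $r_*<aD_0$. Monotonicity of $g$ gives $\mu\ge g(\varepsilon D_0)/(aD_0)^p$, which proves (1). ∎

**Theorem 3.4 (Robustness–imbalance trade-off).** *Let $p>0$ and $\rho\ge1$. Assume either that $t\ge6$ and $\rho>\Phi_p(t)$, or that $t\ge3\sqrt2$ and $\rho>J_p(t)$. Then there is $X\in\mathcal B(t,\rho,1)$ such that every admissible loss with growth exponent at most $p$ fails to recover some dilate of $X$. In particular, no such loss is $(t,\rho)$-exact.*

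*Proof.* By continuity the hypothesis also holds for some $p'>p$. Lemma 3.2 gives an $a$-witness $X$ for exponent $p'$, and the restriction on $t$ gives $a\ge2$.

Suppose $g$ recovers every dilate of $X$. Then $g$ is not identically zero, so we can choose $D_0$ with $g(\varepsilon D_0)>0$. Letting $D_1\to\infty$ in (1) shows that the growth exponent of $g$ is at least $p'$. ∎

### 3.4. A barrier independent of growth

**Theorem 3.5 (Universal barrier).** *Every admissible loss has $T_g(1)\ge3\sqrt2$. If $g$ is strictly increasing and $t<3\sqrt2$, recovery fails on some member of $\mathcal B(t,1,D)$ for every $D>0$.*

*Proof.* Since $J_p(6)\to0$ as $p\to0$, Theorem 3.4 shows that a bounded loss is not even $(6,1)$-exact. It remains to treat losses that are unbounded or strictly increasing.

We may assume $4\le t<3\sqrt2$. Put $a=R-1<2$ and fix $\eta>0$ with $a<2-\eta$. Choose $D$ such that
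$$
g(\eta D)>0,\qquad g(aD)<g((2-\eta)D).
$$
For strictly increasing $g$, every $D$ works. For unbounded $g$, some large $D$ works. Otherwise $g$ would eventually be invariant under multiplication of its argument by $(2-\eta)/a>1$, and hence bounded.

In $\mathbb R^k$, give cluster $j$ the anchor $RDe_j$, with $m$ outer points at $(R+1)De_j$ and one inner point at $aDe_j$. Any prototype is at least $\eta D$ from the outer points or at least $(2-\eta)D$ from the inner point. Fix $m$ with $m\,g(\eta D)\ge g((2-\eta)D)$. The benchmark then costs at least $k\,g((2-\eta)D)$.

A competitor places prototypes on the outer points of clusters $2,\dots,k$ and assigns everything else to the origin. Its cost is $k\,g(aD)+m\,g((R+1)D)$, which is smaller for large $k$. ∎

## 4. Sharpness and examples

### 4.1. Power losses

**Theorem 4.1 (Attainment).** *Let $p>0$, $t\ge8$ and $1\le\rho<\Phi_p(t)$. The loss $r^p$ is $(t,\rho)$-exact in each of the following cases:*

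*(i) $p\le5/4$ or $p\ge2$;*

*(ii) $5/4<p<2$ and $t\ge10/(2-p)$;*

*(iii) $\rho<\Phi_p(t)-2$.*

*Sketch.* Give each prototype a price $\lambda$, and charge a cluster the fraction $f(r)$ of this price for a prototype at distance $r$ from its anchor. We choose $f$ so that no cluster can improve on paying the full price for its own optimal prototype. A packing inequality shows that the fractions charged for any one prototype sum to at most one. Summing over clusters proves optimality. The complete proof is in Appendices A and B. ∎

By Theorems 3.4 and 4.1, for each $p$ and all sufficiently large $\rho$, the loss $r^p$ minimizes $T_g(\rho)$ among admissible losses of exponent at most $p$. The minimum is as follows.

| Exponent | Best threshold for large $\rho$ |
|---|---|
| $0<p\le1$ | $\sqrt2\,\bigl(1+(1+2^{p-1}\rho)^{1/p}\bigr)$ |
| $1\le p<2$ | $\sqrt2\,\bigl(1+(1+\rho)^{1/p}\bigr)$ |
| $p\ge2$ | $2+2(\rho/2)^{1/p}$ |

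### 4.2. Phase transitions for $k$-median and $k$-means

For the two standard objectives, sharper estimates reach the barrier of Theorem 3.5.

**Theorem 4.2 (Exact thresholds).**

*(i) For $g(r)=r$, we have $T_g(\rho)=\sqrt2(\rho+2)$ for every $\rho\ge1$.*

*(ii) For $g(r)=r^2$, we have $T_g(\rho)=3\sqrt2$ if $1\le\rho<2$, and $T_g(\rho)=2+\sqrt{2\rho}$ if $\rho\ge5$.*

The lower bounds follow from Lemma 3.2 and Theorem 3.5, because $J_1(t)=t/\sqrt2-2$ and $M_2(t)=(t-2)^2/2$. The upper bounds are proved in Appendix C.

For two collinear clusters, the $k$-median condition of [10] reads $t>\rho+3$. Part (i) shows that this condition fails for general configurations, and that the necessary correction tends to a factor $\sqrt2$ as $\rho\to\infty$.

### 4.3. Huber and other robust losses

**Corollary 4.3.** *Every Lipschitz admissible loss, including every Huber loss, has $T_g(\rho)\ge\sqrt2(\rho+2)$ for all $\rho\ge1$. Every admissible loss of growth exponent $0$ has $T_g(1)=\infty$.*

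*Proof.* The first claim follows from Theorem 3.4 with $p=1$ and from Theorem 3.5. For the second, fix $t\ge6$ and apply Theorem 3.4 with $p$ so small that $J_p(t)<1$. ∎

## 5. Operational implications

### 5.1. The growth exponent and outliers

Put $m$ observations at each of $0$ and $1$, add one outlier at $L>2$, and take $k=2$. If $g(L/2)>m\,g(1)$, every optimum places a prototype within $L/2$ of the outlier. For $g(r)=r^p$ and $L^p<m2^{-p}$, every optimum instead keeps a prototype within $1/2$ of each group. Thus $r^p$ withstands an outlier up to distance of order $m^{1/p}$.

The proof of Theorem 3.4 shows that a $(t,\rho)$-exact loss with $t\ge6$ and $\rho>\Phi_p(t)$ grows at least like $r^{p'}$ for some $p'>p$. It therefore loses a prototype to an outlier at distance $O(m^{1/p'})$.

### 5.2. The value of knowing the scale

The trade-off disappears if $D$ is known exactly. The bounded loss $g(r)=\min\{(r-D)_+,D\}$ recovers all of $\mathcal B(t,\rho,D)$ for every $t>4$ and every $\rho$. Indeed, the benchmark costs zero, while any other partition joins two points more than $2D$ apart and has positive cost.

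Lemma 3.3 quantifies the intermediate situation. Under the hypotheses of Theorem 3.4, a loss that works for all $D\in[D_0,D_1]$ must satisfy
$$
g(tD_1)\ge(D_1/D_0)^p\,g(\varepsilon D_0),\qquad\varepsilon=\varepsilon(p,t,\rho)>0.
$$
In particular, a Huber loss can have a better worst-case guarantee than $k$-median only if its tuning parameter carries information about the scale of the data.

## 6. Discussion

The trade-off suggested by the two-ball comparison of Li and Cao holds throughout their class of losses, provided the guarantee is required at every scale. In the ranges covered by Theorems 4.1(i)–(ii) and 4.2(i), no loss improves on the pure power with the same growth.

Some cases remain open. For $5/4<p<2$ and $8\le t<10/(2-p)$, we locate the largest tolerable $\rho$ only to within $2$. For $t<8$ we have matching bounds only when $p\in\{1,2\}$, and the $k$-means threshold is undetermined for $2\le\rho<5$. We do not decide what happens exactly on the boundaries.

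The examples for $J_p$ and for $3\sqrt2$ use many clusters in high dimension, so smaller thresholds may hold when $k$ or $d$ is fixed. Our lower bounds also use prototypes outside the data and do not cover $k$-medoids.

## Appendix A. An optimality certificate

In the appendices $g(r)=r^p$. By homogeneity we take $D=1$. For a distance $r$ from an anchor, $s=(r-1)_+$ is the distance from its ball.

### A.1. Reduction to two local inequalities

We allow positive weights $w_i$ on the observations. Fix one cluster $C$, of total weight $m$, and at least two prototypes. Number the prototypes $y_0,y_1,\dots$ so that their distances from the anchor satisfy $r_0\le r_1\le\cdots$, and put $s_l=(r_l-1)_+$. The *gain* of the cluster is
$$
\Gamma=\frac1m\Bigl(\min_z\sum_{i\in C}w_i\|x_i-z\|^p-\sum_{i\in C}w_i\min_l\|x_i-y_l\|^p\Bigr).
$$

**Lemma A.1.** *Let $t\ge4$, $\Lambda>1$ and $\lambda=\sigma_p\Lambda$. Suppose a nonincreasing $f:[0,\infty)\to[0,1]$ has the following properties.*

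*(A) For any point $y$ and any anchors at least $t$ apart, $\sum_jf(\|y-\theta_j\|)\le1$.*

*(B) For any cluster of weight $m\in[1,\Lambda]$ and any prototypes, $m\Gamma\le\lambda\bigl(\sum_lf(r_l)-1\bigr)$.*

*Let $1\le\rho<\Lambda$. If $t>6$, then $r^p$ is $(t,\rho)$-exact. If $f$ is strictly decreasing on $[2,3]$, then $r^p$ is $(t',\rho)$-exact for every $t'>t$.*

*Proof. Step 1: Optimality.* Suppose all cluster weights lie in $[1,\Lambda]$. For any $k$ prototypes,
$$
\sum_jm_j\Gamma_j\le\lambda\Bigl(\sum_l\sum_jf(\|y_l-\theta_j\|)-k\Bigr)\le0. \tag{2}
$$
Thus the benchmark is optimal. Since $\rho<\Lambda$, we can give the original observations a common weight for which every cluster weight lies in $(1,\Lambda)$.

*Step 2: Distances in an optimum.* Take any optimal solution, and suppose $x_i$ is at distance $r$ from its prototype. Reduce $w_i$ by a small $\epsilon>0$. The cost of this solution falls by $\epsilon r^p$. The profiled benchmark cost falls by at most $\epsilon2^p$, because its optimal prototypes may be taken in their balls. The benchmark remains optimal by Step 1, so $r\le2$.

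*Step 3: Uniqueness.* A partition into $k$ groups other than $\mathcal C^*$ has a group that meets two clusters. If the partition is optimal, Step 2 places the prototype $y$ of that group within distance $3$ of two anchors. This is impossible for $t>6$.

For the last assertion, suppose the anchors are at least $t'>t$ apart. Equality in (2) forces equality in (A) at $y$. One of the two anchors is at a distance in $(2,3]$ from $y$. Contract all anchors toward $y$ by the factor $t/t'$. They remain at least $t$ apart, while the sum in (A) strictly increases. This contradicts (A). ∎

### A.2. A packing criterion

For distances $r_j=\|y-\theta_j\|$ to anchors at least $t$ apart, and any probability vector $(v_j)$, Blichfeldt's inequality is
$$
\sum_jv_jr_j^2\ge\frac12\sum_{i,j}v_iv_j\|\theta_i-\theta_j\|^2\ge R^2\Bigl(1-\sum_jv_j^2\Bigr). \tag{3}
$$
The first step holds because the weighted mean minimizes the left side over $y$.

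**Lemma A.2.** *A nonincreasing $f:[0,\infty)\to[0,1]$ satisfies (A) if*

*(P1) $f(r)\le(1-r^2/R^2)_+$ for $r\ge t/2$;*

*(P2) $f(r)+f(t-r)\le1$ for $0\le r\le t/2$;*

*(P3) $f(bt/2)\le(\sqrt3-b)^2$ for $0\le b\le1$.*

*Proof.* Put $u_j=(1-r_j^2/R^2)_+$. If some $u_j>0$, taking $v_j$ proportional to $u_j$ in (3) gives $\sum v_ju_j\le\sum v_j^2$. Hence $\sum u_j\le1$ in all cases. If every $r_j\ge t/2$, (P1) finishes the proof.

Otherwise one anchor has $r_0=bt/2$ with $b<1$, and all others have $r_j\ge t-r_0>t/2$. Let $q$ of these others have $r_j<R$. If $q\le1$, (P1) and (P2) suffice.

Suppose $q\ge2$, which forces $b>0$. Put $U=\sum_{j\ne0}u_j$. Apply (3) with weight $1-v$ on anchor $0$ and weight $v/q$ on each of the $q$ others. After rearranging,
$$
v(v-U)\ge q(1-v)(v-b^2/2).
$$
For $v=b/\sqrt3$ the right side is nonnegative, so we may replace $q$ by $2$. This gives
$$
U\le3v+b^2/v-2-b^2=1-(\sqrt3-b)^2.
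$$
By (P1) and (P3), $\sum_jf(r_j)\le f(r_0)+U\le1$. ∎

### A.3. Two bounds on the gain

Assign each point of the cluster to a nearest prototype. Let $\omega_l$ be the fraction of its weight assigned to $y_l$, and put $\omega=1-\omega_0$. Let $P$ denote projection onto the ball of the cluster.

Taking $z$ to be the anchor gives
$$
\Gamma\le1-(1-\omega)s_0^p-\omega s_1^p. \tag{4}
$$
Taking $z=Py_h$ gives, for every $h$,
$$
\Gamma\le\sum_{l\ne h}\omega_l(2^p-s_l^p)-\mathbf 1\{p\ge2\}\,\omega_hs_h^p. \tag{5}
$$
Here we used $\|x-y_h\|^2\ge\|x-Py_h\|^2+s_h^2$ for $x$ in the ball and, when $p\ge2$, the superadditivity of $u\mapsto u^{p/2}$.

## Appendix B. Proof of Theorem 4.1

Throughout, $t\ge8$, so that $c\ge3$ and $t-2>R$. Define $G(r)=(r-1)^p-1$ for $r\ge2$, and $G(r)=0$ for $r\le2$. On $[2,\infty)$,
$$
G(r)=\bigl(1+r(r-2)\bigr)^{p/2}-1. \tag{6}
$$

### B.1. The case $p<2$

Take
$$
\lambda=\min\{G(R),2G(t/2)\},\qquad\Lambda=\lambda/\sigma_p,\qquad f=(1-G/\lambda)_+.
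$$
We verify (A) and (B) when $\Lambda>1$, and then identify $\Lambda$.

*Step 1: Condition (P1).* The function $H(r)=G(r)-\lambda r^2/R^2$ is negative at $2$ and nonnegative at $t/2$ and at $R$. If it were negative somewhere in $(t/2,R)$, its derivative would take the signs $+,-,+$ in that order. However,
$$
H'(r)/r=p(r-1)^{p-1}/r-2\lambda/R^2,
$$
and the derivative of this expression has the sign of $1-(2-p)r$. The expression is therefore either decreasing, or increasing and then decreasing, which excludes that pattern. Since $f=0$ on $[R,\infty)$, (P1) follows.

*Step 2: Condition (P2).* If $r\le2$, then $f(t-r)=0$. For $2\le r\le t/2$ it suffices to show $G(r)+G(t-r)\ge\lambda$. When $p\ge1$, convexity bounds the sum below by $2G(t/2)$. When $p\le1$, concavity bounds it below by $G(2)+G(t-2)\ge G(R)$.

*Step 3: Condition (P3).* This is immediate for $b\le1/2$. For $b\ge1/2$, (6) shows that $G$ is a concave function of $r(r-2)$ that vanishes at zero. Hence
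$$
\frac{G(bt/2)}\lambda\ge\frac{G(bt/2)}{2G(t/2)}\ge\frac{b(bt-4)}{2(t-4)}\ge b^2-\frac b2.
$$
Since $2\sqrt3+1/2<4$, we have $(\sqrt3-b)^2-(1-b^2+b/2)\ge2(1-b)^2\ge0$. This proves (P3), and Lemma A.2 gives (A).

*Step 4: Condition (B).* If $r_0\ge2$, then (4) gives $m\Gamma\le-G(r_0)\le\lambda(f(r_0)-1)$, as required. If $r_0<2$, then $f(r_0)=1$, and it suffices to prove
$$
\Gamma\le\sigma_p\sum_{l\ge1}f(r_l). \tag{7}
$$
Put $\xi_l=(1-(s_l/2)^p)_+$.

Suppose $p\ge1$. Use (5) with $h=0$ if $\omega\le2^{-p}$, and use (4) otherwise. In both cases $\Gamma\le\xi_1$. Moreover $\lambda\ge2^p-1$, and $s^p-1\le(2^p-1)(s/2)^p$ for $s\le2$. Thus $f(r_1)\ge\xi_1$, which proves (7).

Suppose $p<1$. Since $\lambda\ge\sigma_p=2^{p-1}$, for $1\le s_l\le2$ we have
$$
f(r_l)\ge1+2^{1-p}-2(s_l/2)^p\ge2\xi_l.
$$
Hence $f(r_l)\ge\min\{1,2\xi_l\}$ for every $l$. If $\xi_1\le1/2$, then (5) with $h=0$ gives $\Gamma\le2^p\xi_1\le\sigma_pf(r_1)$. Otherwise $f(r_1)=1$. Averaging (5) over $h=0,1$ and using $2\xi_l\le1+f(r_l)$ gives
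$$
\Gamma\le\sigma_p\Bigl(\omega_0+\omega_1+\sum_{l\ge2}2\omega_l\xi_l\Bigr)\le\sigma_p\Bigl(1+\sum_{l\ge2}f(r_l)\Bigr).
$$
This is (7). By Lemma A.1, $r^p$ is $(t,\rho)$-exact whenever $1\le\rho<\Lambda$.

*Step 5: The value of $\Lambda$.* For $p\le1$, Step 2 at $r=t/2$ gives $\lambda=G(R)$, so $\Lambda=J_p(t)\ge\Phi_p(t)$. For $1\le p<2$,
$$
\Lambda=\min\{J_p(t),M_p(t)-2\}\ge\Phi_p(t)-2.
$$
Since $R-1=\sqrt2c+\sqrt2-1$, we have $\Lambda=J_p(t)$ whenever
$$
E:=\Bigl(\sqrt2+\frac{\sqrt2-1}c\Bigr)^p+c^{-p}\le2.
$$
The quantity $E$ is decreasing in $c$ and convex in $p$. At $c=3$ it is below $1.89$ for $p=1$ and below $1.99$ for $p=5/4$. This covers $1\le p\le5/4$.

If $t\ge10/(2-p)$, then $c\ge4/(2-p)$, and
$$
E\le2^{p/2}(1+0.3/c)^2+1/c\le2^{p/2}+2.26/c\le2^{p/2}+(2-\sqrt2)(2-p)\le2.
$$
The last step uses the convexity of $2^{p/2}$ on $[1,2]$.

### B.2. The case $p\ge2$

Take $\lambda=\Lambda=2c^p=M_p(t)$ and $\alpha=2^{-p}$. Define $f(r)=\psi(s)/\lambda$, where
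$$
\psi(s)=\max\{\lambda-s^p,\ (1-\alpha)(\lambda+1-s^p),\ 0\}.
$$
Since $\lambda\alpha\ge2$, we have $0\le f\le1$.

*Step 1: Condition (B).* Combining (4) and (5) gives
$$
\Gamma\le-(1-\omega)s_0^p-\omega s_1^p+\min\{1,\omega/\alpha\}.
$$
The right side is largest at $\omega=0$ or at $\omega=\alpha$. Thus $\Gamma\le\max\{-s_0^p,\bar\Gamma\}$, where $\bar\Gamma=1-(1-\alpha)s_0^p-\alpha s_1^p$.

For the first entry, $-ms_0^p\le\psi(s_0)-\lambda$. For the second we need $\lambda+m\bar\Gamma\le\psi(s_0)+\psi(s_1)$. By linearity it is enough to check $m=1$ and $m=\lambda$:
$$
\lambda+\bar\Gamma=(1-\alpha)(\lambda+1-s_0^p)+\alpha(\lambda+1-s_1^p),
$$
$$
\lambda+\lambda\bar\Gamma=\bigl(\lambda-\lambda(1-\alpha)s_0^p\bigr)+\bigl(\lambda-\lambda\alpha s_1^p\bigr).
$$
In each line the two terms are at most $\psi(s_0)$ and $\psi(s_1)$, respectively.

*Step 2: Condition (A) with at least three contributing anchors.* Suppose exactly $q$ anchors contribute positively at $y$. Each satisfies $\psi(s)\le\lambda+1-s^p$. The case $q\le1$ is trivial.

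Let $q\ge3$ and $R_q=R\sqrt{1-1/q}$. The function $u\mapsto(\sqrt u-1)_+^p$ is convex and nondecreasing. Jensen's inequality and (3) with equal weights give
$$
\sum_j\psi(s_j)\le q\lambda-qG(R_q).
$$
This is at most $\lambda$ provided $G(R_q)/R_q^2\ge\lambda/R^2$.

By (6), $G(r)/(r(r-2))$ is nondecreasing for $r>2$, and hence so is $G(r)/r^2$. We therefore only need the case $q=3$, which reads
$$
(t/\sqrt3-1)^p\ge1+\tfrac43c^p.
$$
For $p=2$ the difference of the two sides is $(4/3-2/\sqrt3)t-4/3$, which is positive for $t\ge8$. Raising this inequality to the power $p/2$ gives the general case.

*Step 3: Condition (A) with two contributing anchors.* The distances $s\le s'$ from $y$ to their balls satisfy $s+s'\ge2c$. The second entry in the definition of $\psi(s)$ exceeds the first exactly when $\lambda+1-s^p<2^p$.

If this does not happen at $s'$, it does not happen at $s$. Then $\psi(s)+\psi(s')=2\lambda-s^p-s'^p\le\lambda$ by convexity.

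Otherwise $\psi(s')<2^p$. If $s\ge2$, then $\psi(s)\le\psi(2)=\lambda-2^p$, and we are done. If $s<2\le c-1$, then $s^2+s'^2\ge2(c^2+1)$, so
$$
s^p+s'^p\ge2(c^2+1)^{p/2}\ge\lambda+2.
$$
Again $\psi(s)+\psi(s')\le\lambda$. Lemma A.1 completes the proof of Theorem 4.1. ∎

## Appendix C. Proof of the upper bounds in Theorem 4.2

When bounding the gain, we place the anchor at the origin.

### C.1. Linear loss

Let $t>3\sqrt2$, so that $R>3$. Take
$$
\lambda=\Lambda=R-2,\qquad f(r)=\min\Bigl\{1,\frac{(R-r)_+}{2R-t}\Bigr\}.
$$

*Step 1: Condition (A).* On $[t/2,R]$, the function $f$ is the chord of the concave function $1-r^2/R^2$. This gives (P1). Condition (P2) holds with equality. For (P3), the arithmetic–geometric mean inequality gives
$$
(\sqrt3-b)^2\ge4(\sqrt3-\sqrt2)(\sqrt2-b)\ge\frac{\sqrt2-b}{2\sqrt2-2}\ge f(bt/2).
$$

*Step 2: A sharper bound on the gain.* Put $e(s)=2s^2/(1+2s)$. We claim that
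$$
\Gamma\le\max\{-e(s_0),\ 1-(s_0+s_1)/2\}. \tag{8}
$$
Write $s=s_0$ and $\beta=s/(1+2s)$, so that $e(s)=s-\beta$. Let $z=(1-\beta)Py_0$. We first show that $\|x-y_0\|-\|x-z\|\ge e(s)$ on the unit ball.

If $s=0$, then $z=y_0$. Let $s>0$. The difference does not increase as $x$ moves away from $z$ along a ray, so we may assume $\|x\|=1$. With $u=\|x-Py_0\|^2$,
$$
\|x-y_0\|^2=s^2+(1+s)u,\qquad\|x-z\|^2=\beta^2+(1-\beta)u.
$$
Using $\|x-z\|\le\beta+(1-\beta)u/(2\beta)$ in the cross term gives
$$
\bigl(\|x-z\|+e(s)\bigr)^2\le s^2+\frac{s(1-\beta)}\beta\,u=\|x-y_0\|^2.
$$

Also $\|x-z\|\le2-\beta$ on the ball. Therefore
$$
\Gamma\le(1-\omega)(\beta-s_0)+\omega(2-\beta-s_1).
$$
At $\omega=0$ and $\omega=1/2$, the right side equals the two entries of (8). This proves (8) for $\omega\le1/2$. For $\omega\ge1/2$ it follows from (4).

*Step 3: Condition (B) for the second entry.* Since $t-R>1$, we have $f(r)\ge(1-s/(\lambda+1))_+$. For $1\le m\le\lambda$, it follows that
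$$
\lambda f(r)\ge\frac{\lambda+m}2\Bigl(1-\frac{ms}{\lambda+m}\Bigr)=\frac{\lambda+m(1-s)}2.
$$
Adding this at $r_0$ and $r_1$ gives $m\bigl(1-(s_0+s_1)/2\bigr)\le\lambda\bigl(f(r_0)+f(r_1)-1\bigr)$.

*Step 4: Condition (B) for the first entry.* We need $\lambda(1-f(r))\le e(s)$. The left side vanishes up to $r=t-R$, rises linearly to $R-2$ at $r=R$, and is then constant.

If $R\ge15/4$, then $t-R>3/2$. The left side is at most $(r-3/2)_+=(s-1/2)_+\le e(s)$.

If $3<R<15/4$, then $t-R>6/5$, and the slope $(R-2)/((2-\sqrt2)R)$ is below $4/5$. The left side is at most $\frac45(s-\frac15)_+$. This is at most $e(s)$ because $10s^2-12s+4>0$ for all $s$.

*Step 5: Conclusion.* If $t\le6$, then $t-R<2$, so $f$ is strictly decreasing on $[2,3]$. Thus one of the two conclusions of Lemma A.1 always applies. We obtain $T_g(\rho)\le t$ whenever $\rho<R-2$, which proves part (i).

### C.2. Squared loss

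For $\lambda=\Lambda\ge2$, define $f(r)=\psi(s)/\lambda$, where
$$
\psi(s)=\max_{0\le w\le1}\{w(\lambda-s^2)+2w(1-w)\}.
$$
Then $f$ is nonincreasing, takes values in $[0,1]$, and is strictly decreasing on $[2,3]$.

*Step 1: A sharper bound on the gain.* For some $v\in[0,1/2]$,
$$
\Gamma\le\bar\Gamma:=4v(1-v)-(1-v)s_0^2-vs_1^2. \tag{9}
$$
If $\omega\ge1/2$, this follows from (4) with $v=1/2$. Otherwise take $v=\omega$, and let $z$ be the projection of $y_0$ onto the ball of radius $\tau=1-2v$ about the origin. Either $z=Py_0$, or for $\|x\|\le1$,
$$
\|x-z\|^2-\|x-Py_0\|^2\le(1-\tau)^2-(1-\|Py_0\|)^2\le4v^2.
$$
Points assigned to $y_0$ therefore gain at most $4v^2-s_0^2$. The others gain at most $(1+\tau)^2-s_1^2=4(1-v)^2-s_1^2$. Averaging proves (9).

*Step 2: Condition (B).* We check $\lambda+m\bar\Gamma\le\psi(s_0)+\psi(s_1)$ at $m=1$ and $m=\lambda$. For $m=1$, take $w=1-v$ in $\psi(s_0)$ and $w=v$ in $\psi(s_1)$.

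For $m=\lambda$, put $\xi=(1-s_1^2/4)_+$. Since $\lambda(1-v)\ge1$ and $4v(1-v)-vs_1^2\le\xi^2$,
$$
\lambda+\lambda\bar\Gamma\le(\lambda-s_0^2)+\lambda\xi^2.
$$
Taking $w=1$ gives $\psi(s_0)\ge\lambda-s_0^2$. Taking $w=\xi$ gives $\psi(s_1)\ge\lambda\xi-2\xi(1-\xi)\ge\lambda\xi^2$.

*Step 3: Condition (A) for $\lambda=2$ and $t=3\sqrt2$.* Here $R=3$ and $f(r)=(1-s^2/4)_+^2$, which vanishes for $r\ge3$. For $t/2\le r<3$,
$$
\frac{f(r)}{3-r}=\frac{(3-r)(r+1)^2}{16}\le\frac9{16}\le\frac{3+r}9,
$$
because the cubic is decreasing on $[2,3]$. This proves (P1).

For (P2), let $s$ and $s'$ correspond to $r\le t/2$ and $t-r$. Then $s+s'>2.24$ and $s^2<8/5$. Completing the square shows that $1-s'^2/4\le\frac58(2.24-s')\le\frac58s$. Hence $f(t-r)\le\frac25s^2$, while $f(r)=1-s^2/2+s^4/16\le1-\frac25s^2$.

For (P3), we have $b\le\sqrt2(1+s)/3$, and so
$$
(\sqrt3-b)-\Bigl(1-\frac{s^2}4\Bigr)\ge\Bigl(\frac s2-\frac{\sqrt2}3\Bigr)^2+\sqrt3-1-\frac{\sqrt2}3-\frac29>0.
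$$
Lemmas A.1 and A.2 give $T_g(\rho)\le3\sqrt2$ for $1\le\rho<2$.

*Step 4: Condition (A) for $\lambda=2c^2\ge5$.* Now $t\ge2+\sqrt{10}$, which implies
$$
\lambda+2\le(R-1)^2,\qquad\frac{1-1/R}2\le\Bigl(1-\frac2t\Bigr)^2=\frac\lambda{R^2}. \tag{10}
$$
Indeed, these inequalities reduce to $(2-\sqrt2)t\ge3$ and $t^2-(8-\sqrt2)t+8\ge0$.

As a function of $Y=\lambda-s^2$, $\psi$ is convex, equals $Y$ for $Y\ge2$, and vanishes for $Y\le-2$. Thus $\psi\le\max\{Y,(Y+2)/2,0\}$. By (10), $f=0$ on $[R,\infty)$. For $t/2\le r\le R$, we have $s/r\ge1-2/t$, so $Y\le\lambda(1-r^2/R^2)$. Also, by (10),
$$
\frac{Y+2}2\le\frac{(R-r)(R+r-2)}2\le\frac{1-1/R}2\,(R^2-r^2)\le\lambda\Bigl(1-\frac{r^2}{R^2}\Bigr).
$$
This proves (P1).

For (P2), let $s$ and $s'$ be as in Step 3. Then $s\le c$, so $\psi(s)=\lambda-s^2$. Since $s+s'\ge2c$ and $\lambda\ge4$, the Cauchy–Schwarz inequality gives, for $w\in[0,1]$,
$$
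s^2+ws'^2\ge\frac{2\lambda w}{1+w}\ge\lambda w+2w(1-w).
$$
Hence $\psi(s')\le s^2$, as required.

Condition (P3) is immediate for $b\le1/2$. For $b\ge1/2$ we have $s=b(c+1)-1\ge(2b-1)c$, so $f(bt/2)\le1-(2b-1)^2/2$. Therefore
$$
(\sqrt3-b)^2-f(bt/2)\ge3b^2-(2+2\sqrt3)b+\tfrac52>0,
$$
because the discriminant $8\sqrt3-14$ is negative.

Lemmas A.1 and A.2 give $T_g(\rho)\le t$ whenever $5\le\rho<(t-2)^2/2$. This proves part (ii). ∎
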